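\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\el}{\mathrm{el}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\newtheorem{examples}[theo]{Example}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{Decentralized Stochastic Subgradient Methods Reach Global Minimizers If and Only If the Compression Noise Is White}
\author{Claude}
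\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized stochastic subgradient descent with unbiased compression on nonsmooth nonconvex problems. Existing theory gives convergence to critical points when the consensus step-size $\theta_k$ and the descent step-size $\eta_k$ satisfy $\theta_k^2\log k/\eta_k\to0$. We hold this ratio at a large constant and prove a dichotomy for compression operators with continuous error covariance. If the covariance is a fixed positive multiple of the identity, then every agent converges in probability to the global minimizers of any definable objective with a dissipative oracle of linear growth. No noise is injected, and we identify the critical value of the ratio. For every other nontrivial operator, including stochastic rounding, QSGD quantization and random sparsification, there is a semialgebraic objective on which the probability of being near the global minimizer tends to zero, even if the agents start there. As a consequence, the least number of distinct outputs on a ball of $\R^n$ that permits the global guarantee is exactly $(n+1)(n+2)/2$, against $n+1$ for unbiasedness alone.
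\end{abstract}

\section{Introduction}

We study $d\ge2$ agents on a connected undirected graph $\mathtt G=(\mathtt V,\mathtt E)$ who cooperate to solve
\begin{equation}\tag{DOP}\label{DOP}
\min_{x_1,\dots,x_d\in\R^n}\ \sum_{i=1}^d f_i(x_i)\qquad\text{s.t.}\quad x_i=x_j\quad\forall (i,j)\in\mathtt E .
\end{equation}
The local costs $f_i$ are locally Lipschitz, and they may be nonconvex and lack Clarke regularity. Agent $i$ can only sample stochastic subgradients of $f_i$ and send compressed vectors to its neighbors. We write $f=\frac1d\sum_i f_i$ and $f^*=\min f$.

The simplest compressed methods send an unbiased random quantization of the current iterate \cite{QDGD,Doan}. Zhang, Xiao and Liu \cite{ZXL} recently placed these methods in a general framework and proved that, for definable objectives, bounded iterates accumulate at critical points of a conservative field \cite{BP}. Other work on nonsmooth decentralized problems bounds the cost of finding Goldstein stationary points \cite{SS,Wan}. All of these nonconvex guarantees are local.

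Global guarantees come from simulated annealing, whose critical cooling rate was found in \cite{Hajek,HKS}. Discrete Langevin versions are analyzed in \cite{GM,TZ,WZ}. Tang and Zhou \cite{TZ} reach the critical rate for one agent, a smooth Morse objective and step-sizes $k^{-a}$ with $a>1/2$. The closest decentralized result is that of Swenson, Kar, Poor and Moura \cite{SKPM}. Their agents communicate exactly and add Gaussian noise, and the local costs must be $C^2$ with Lipschitz gradients and bounded gradient dissimilarity.

The idea that noise already present in an algorithm can replace injected noise has appeared before. Maryak and Chin \cite{MC} pursue it for simultaneous perturbation methods. Bo and Wang \cite{BW} design a quantizer that avoids saddle points of smooth decentralized problems. Hegazy et al.\ \cite{Hegazy} use shared randomness to make the compression error exactly Gaussian, with an application to federated Langevin sampling. It is also classical that state-dependent noise need not favor the lowest minimum \cite{Landauer,FW}; see \cite{AIMM} for SGD. To our knowledge, no earlier work determines which compression operators lead to global minimizers. Table \ref{tab} compares the closest guarantees.

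\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Communication & Added noise & Conditions on $f_i$ & Limit points\\ \hline
\cite{SKPM} & Exact & Gaussian & $C^2$ & Global minimizers\\ \hline
\cite{BW} & Designed quantizer & None & Smooth & Second-order stationary\\ \hline
\cite{ZXL} & Unbiased or contractive & None & Definable & Critical\\ \hline
This paper & Any white operator & None & Definable & Global minimizers\\ \hline
This paper & Subtractive dithering & None & Locally Lipschitz & Global minimizers\\ \hline
\end{tabular}
\caption{Guarantees for decentralized nonconvex methods. Growth and boundedness conditions are omitted.}\label{tab}
\end{table}

\subsection{Unbiased compression at the critical step-size ratio}

We analyze the stochastic subgradient version of QDGD \cite{QDGD}, which is called QSDGD+ in \cite{ZXL}:
\begin{equation}\tag{QSDGD+}\label{alg}
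X_{k+1}=(1-\theta_k)X_k+\theta_kX_kW+\theta_kE_{k+1}\big(W-\mathrm{Diag}(W)\big)-\eta_kG_k .
\end{equation}
Here $X_k=[x_{1,k},\dots,x_{d,k}]\in\R^{n\times d}$ and $W$ is a mixing matrix. The $i$-th column of $G_k$ is a stochastic subgradient $G_i(x_{i,k},\zeta_{i,k+1})$. The $i$-th column of $E_{k+1}$ is $E(x_{i,k},\omega_{i,k+1})$, where $E(x,\omega)=\Cc(x,\omega)-x$ is the error of an unbiased compression operator $\Cc$. We denote its covariance by
\[
\Gamma(x)=\E_\omega\big[E(x,\omega)E(x,\omega)^\top\big],
\]
and call $\Cc$ \emph{white} if $\Gamma(x)=\sigma^2I_n$ for all $x$, with a constant $\sigma>0$.

The analysis in \cite[Assumption 3.1]{ZXL} suppresses the compression error through the condition $\theta_k^2\log k/\eta_k\to0$. The ratio $\theta_k^2/\eta_k$ acts as a temperature for the network average, so this condition stops just short of a logarithmic cooling schedule. We keep the other conditions of \cite{ZXL} on $\eta_k$ and $\theta_k$, and set
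\begin{equation}\label{steps}
\eta_k=\eta_0k^{-a},\qquad \frac{\theta_k^2\log k}{\eta_k}=c,\qquad a\in(0,1),\quad \eta_0,c>0 .
\end{equation}
Our question is: \emph{for which operators $\Cc$ does the unmodified iteration \eqref{alg} then solve \eqref{DOP} globally?}

\subsection{Contributions}

This paper makes three contributions.
\begin{itemize}
\item \textbf{Convergence}

For every white operator, $f(x_{i,k})\to f^*$ in probability once $c$ exceeds an explicit threshold, which is sharp (Theorems \ref{thm:main} and \ref{thm:sharp}). The error may be discrete, and its law may depend on the iterate. The result covers all $a\in(0,1)$ and assumes neither smoothness nor bounded iterates.

\item \textbf{Characterization}

Among operators with continuous $\Gamma$, whiteness is also necessary. Any departure from it with $\Gamma\not\equiv0$, however small, makes the iterates abandon the global minimizer of some semialgebraic objective with probability tending to one (Theorem \ref{thm:fail} and Corollary \ref{cor:iff}).

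\item \textbf{Design}

We construct an operator that has the global guarantee and only $(n+1)(n+2)/2$ distinct outputs on a prescribed ball, and we prove that fewer are impossible (Theorem \ref{thm:alphabet}). This amounts to about $2\log_2n$ bits per message, twice what unbiasedness requires.
\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} collects notation and known facts. Section \ref{sec:conv} treats white operators. Section \ref{sec:char} proves the converse and determines the smallest alphabet. Section \ref{sec:end} discusses limitations, and the Appendix proves two technical lemmas.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}

We use $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_{\rm F}$ for the Frobenius norm, $\B(x,r)$ for a closed ball, and $\Delta$ for the Laplacian. We fix a smooth probability density $\varphi$ supported in $\B(0,1)$ and put $\varphi_r=r^{-n}\varphi(\cdot/r)$. The $\sigma$-algebra $\F_k$ is generated by all samples with index at most $k$.

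The letters $C$ and $c_1$ denote positive constants that may change from line to line. Most estimates concern the iterations $K/2\le k\le K$ for a large integer $K$. There we abbreviate $\eta=\eta_K$ and $\theta=\theta_K$, so that $\eta_k\asymp\eta$ and $\theta_k\asymp\theta\asymp\sqrt{\eta/\log K}$. We write $\alpha\lesssim\beta$, or $\alpha=\tilde O(\beta)$, if $|\alpha|\le C(\log K)^C\beta$.

\subsection{Mixing matrix}

The matrix $W$ is symmetric and doubly stochastic, and $W_{ij}>0$ exactly when $i=j$ or $(i,j)\in\mathtt E$. With $P_\perp=I_d-\one\one^\top/d$, the Perron--Frobenius theorem gives $\norm{WP_\perp}<1$. Also $W_{ii}<1$ for every $i$. We set
\[
A=W-\mathrm{Diag}(W),\qquad W_k=(1-\theta_k)I_d+\theta_kW,\qquad \kappa=\frac1{d^2}\sum_{i=1}^d(1-W_{ii})^2 .
\]
The average $\bar x_k=X_k\one/d$ satisfies
\begin{equation}\label{avg}
\bar x_{k+1}=\bar x_k-\frac{\eta_k}{d}G_k\one+\theta_k\bar E_{k+1},\qquad
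\bar E_{k+1}=\frac1d\sum_{i=1}^d(1-W_{ii})E(x_{i,k},\omega_{i,k+1}).
\end{equation}

\subsection{Definable functions}

``Definable'' refers to a fixed o-minimal expansion of the real field. Semialgebraic functions are definable. Besides the usual closure properties and definable choice, we use the following consequence of the monotonicity and cell decomposition theorems.

\begin{prop}[{\cite[Chapter 3]{vdD}}]\label{prop:bv}
The members of a definable family of real functions on an interval have a uniformly bounded number of monotone pieces. Hence, if the family is uniformly bounded, so are the total variations of its members.
\end{prop}

\subsection{Critical depth and Langevin semigroup}

\begin{defin}[Critical depth]
Let $U$ be a continuous function on $\R^n$ or on a torus that attains its minimum. Let $\el(x,y)$ be the infimum of $\max_\gamma U$ over paths $\gamma$ from $x$ to $y$. The critical depth of $U$ is
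\[
H(U)=\sup_{x,y}\{\el(x,y)-U(x)-U(y)\}+\min U .
\]
\end{defin}

For any global minimizer $x^*$ we have $\el(x,y)\le\max\{\el(x,x^*),\el(y,x^*)\}$. Therefore $H(U)=\sup_x\{\el(x,x^*)-U(x)\}$.

Let $U$ be smooth on $\mathbb T=\R^n/\ell\mathbb Z^n$, and let $T>0$. Define
\[
p=e^{-U/T},\qquad Lu=T\Delta u-\inner{\nabla U,\nabla u}=Tp^{-1}\mathrm{div}(p\nabla u),\qquad S_t=e^{tL}.
\]
The Markov semigroup $S_t$ is self-adjoint on $L^2(p\,dx)$. Its spectral gap is
\[
\lambda_T(U)=\inf_{u\ \text{nonconstant}}\frac{T\int p\norm{\nabla u}^2}{\min_{b\in\R}\int p(u-b)^2}.
\]

\begin{lem}[Known estimates]\label{lem:known}
\mbox{}
\begin{enumerate}
\item[(1)] \cite{HKS} For smooth $U$ on $\mathbb T$, $\lim_{T\to0}T\log\lambda_T(U)=-H(U)$.
\item[(2)] \cite{Aronson} For $0<t\le1$, the heat kernel of $\Delta+\inner{b,\nabla}$ on $\R^n$ is at most $Ct^{-n/2}e^{-\norm{x-y}^2/(Ct)}$, where $C$ depends only on $n$ and $\sup\norm b$.
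\item[(3)] \cite[Theorem 3.9]{GT} If $u$ is smooth on $\B=\B(x,2T)$ and $\norm{x-y}\le T$, then, with $C=C(n)$,
\[
\norm{\nabla u(x)-\nabla u(y)}\le C(\norm{x-y}/T)^{1/2}\big(T^{-1}\operatorname{osc}_\B u+T\sup\nolimits_\B|\Delta u|\big).
\]
\end{enumerate}
\end{lem}

\section{Convergence Guarantees for White Compression}\label{sec:conv}

Section \ref{sec:ass} states the assumptions, and Section \ref{sec:cons} proves boundedness and consensus. Section \ref{sec:glob} compares the averaged iterates with a Langevin semigroup and derives the main results.

\subsection{Basic assumptions}\label{sec:ass}

\begin{assumpt}\label{ass:basic}
There are constants $M,\mu>0$ such that the following hold.
\begin{enumerate}
\item[(1)] The function $f$ is locally Lipschitz. The oracles are measurable, and their means $g_i(x)=\E_\zeta G_i(x,\zeta)$ satisfy $\frac1d\sum_ig_i=\nabla f$ almost everywhere. For all $x$ and $\zeta$,
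\[
\norm{G_i(x,\zeta)}\le M(1+\norm x),\qquad \inner{x,g_i(x)}\ge\mu\norm x^2-M .
\]
\item[(2)] The operator $\Cc$ is measurable, $\E_\omega E(x,\omega)=0$, and $\norm{E(x,\omega)}\le M(1+\norm x)$. The samples $\omega_{i,k}$ and $\zeta_{i,k}$ are mutually independent.
\item[(3)] The step-sizes are given by \eqref{steps}. The iteration starts from a deterministic point at an index $k_0\ge3$ with $\theta_{k_0}\le1$.
\end{enumerate}
\end{assumpt}

A conservative field equals the gradient almost everywhere \cite{BP}, so (1) allows oracles computed by automatic differentiation. The two growth bounds hold for Lipschitz losses with bounded oracles plus weight decay. Integrating along almost every ray and using continuity, we see that $f$ is coercive and strictly increasing along rays outside some ball. In particular, $H(f)<\infty$ and the local minimizers of $f$ form a bounded set.

Condition (2) is weaker than the bound $\norm{\Cc(x,\omega)}\le\beta\norm x$ of \cite{ZXL}. This relaxation is needed, because that bound forces $\Gamma(0)=0$.

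\begin{examples}[White operators \cite{GS}]\label{ex:white}
Fix a mesh $\varrho>0$ and treat the coordinates independently.
\begin{enumerate}
\item[(1)] Three-point rounding. Write $x=\varrho(j+t)$ with $j\in\mathbb Z$ and $-\frac12\le t<\frac12$. Output $\varrho(j\pm1)$ with probability $\frac12(t\pm\frac12)^2$, and $\varrho j$ otherwise. Then $\sigma^2=\varrho^2/4$, which is also the worst-case variance of ordinary stochastic rounding.
\item[(2)] Subtractive dithering. Output $\varrho(\mathrm{round}(x/\varrho+\omega)-\omega)$, where $\omega$ is uniform on $[-\frac12,\frac12]$ and known to the receivers. For every $x$ the error is uniform on $[-\varrho/2,\varrho/2]$, so $\sigma^2=\varrho^2/12$.
\end{enumerate}
\end{examples}

\begin{assumpt}\label{ass:white}
The operator $\Cc$ is white, and either (a) $f,g_1,\dots,g_d$ are definable, or (b) $\Cc$ is subtractive dithering.
\end{assumpt}

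Under this assumption, the term $\theta_k\bar E_{k+1}$ in \eqref{avg} has conditional covariance $2\eta_kT_kI_n$, where
\begin{equation}\label{temp}
T_k=\frac{\tau}{\log k},\qquad \tau=\frac{\kappa\sigma^2c}{2}.
\end{equation}

\subsection{Consensus analysis}\label{sec:cons}

The next two lemmas do not require whiteness.

\begin{lem}[Boundedness]\label{lem:bdd}
Suppose Assumption \ref{ass:basic} holds. For every $N$ there is $R$ such that $\Pp(\max_{K/2\le k\le K}\norm{X_k}_{\rm F}>R)\le K^{-N}$ for all large $K$.
\end{lem}

\begin{proof}
Let $V_k=\log(1+\norm{X_k}_{\rm F}^2)$. Expand $\norm{X_{k+1}}_{\rm F}^2$ and use $\norm{W_k}\le1$, $\eta_k\le C\theta_k$ and $\log(1+t)\le t$. This gives
\[
V_{k+1}\le V_k+\upsilon_{k+1}-2\eta_k\frac{\mu\norm{X_k}_{\rm F}^2-dM}{1+\norm{X_k}_{\rm F}^2}+C\theta_k^2,
\]
where the $\upsilon_{k+1}$ are martingale differences with $|\upsilon_{k+1}|\le C\theta_k$. Since $\theta_k^2=o(\eta_k)$, there are deterministic $k_1$ and $v$ with the following properties. First, $V_{k_1}\le v$. Second, for $k\ge k_1$ we always have $V_{k+1}\le V_k+1$, and we have $V_{k+1}\le V_k+\upsilon_{k+1}-\mu\eta_k$ when $V_k>v$.

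Suppose $V_k>v+1+t$ with $t>0$. Let $j-1\ge k_1$ be the last earlier index at which $V\le v$, and put $s=\sum_{l=j}^{k-1}\eta_l$. Then $\sum_{l=j}^{k-1}\upsilon_{l+1}\ge t+\mu s$. We have $\sum_{l=j}^{k-1}\theta_l^2\le cs/\log j$. So for fixed $j$, Azuma's inequality bounds the probability of this event by $\exp(-c_1(t+\mu s)^2s^{-1}\log j)$. This is at most $(k/2)^{-c_1t}$ for $j\ge k/2$, and at most $\exp(-c_1k^{1-a})$ for $j<k/2$. Take $t$ large and sum over $j$ and $k$.
\end{proof}

\begin{lem}[Consensus]\label{lem:cons}
Let $X_{k+1}=X_kW_k+\theta_kE_{k+1}A-\eta_kG_k$ for $K/2\le k<K$, where the $E_{k+1}$ are martingale differences. Suppose that $X_{\lceil K/2\rceil}$, $E_{k+1}$ and $G_k$ are bounded by a constant. Then, for large $K$ and outside an event $\mathcal B$ of probability at most $e^{-c_1\log^2K}$,
\begin{equation}\label{cons}
\norm{X_kP_\perp}\lesssim\eta^{1/4},\qquad
\norm{\bar x_k-\bar x_j}\lesssim(k-j)\eta+\sqrt{(k-j)\eta}\qquad(3K/4\le j\le k\le K).
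\end{equation}
Under Assumption \ref{ass:basic}, for every $N$, the iterates of \eqref{alg} satisfy \eqref{cons} with probability $1-O(K^{-N})$.
\end{lem}

\begin{proof}
The matrices $P_\perp$ and $W_k$ commute, and $\norm{P_\perp W_k}\le1-c_1\theta$. Unroll the recursion for $X_kP_\perp$. The initial term is $O(e^{-c_1\theta K})$, and the subgradient terms sum to $O(\eta/\theta)$. The remaining terms are martingale differences whose squared bounds sum to $O(\theta)$. By Azuma's inequality, their sum exceeds $\sqrt\theta\log K$ with probability at most $Ce^{-c_1\log^2K}$. The second estimate follows in the same way from \eqref{avg}, and a union bound covers all $j$ and $k$.

For the last claim, take $R$ from Lemma \ref{lem:bdd}. Condition on $\F_{\lceil K/2\rceil}$, and set $E_{k+1}$ and $G_k$ to zero from the first time $k\ge K/2$ at which $\norm{X_k}_{\rm F}>R$.
\end{proof}

\subsection{Global convergence and main results}\label{sec:glob}

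We first work with a \emph{periodic model}. Fix $h>0$ and $\ell\ge8$ such that $\mathcal O=\{f<f^*+h\}$ lies in $(-\ell/4,\ell/4)^n$. On $[-\ell/2,\ell/2)^n$, put $F=\min\{f-f^*,h\}$, set $G_i(x,\zeta)$ to zero for $x\notin\mathcal O$, and keep $E(x,\omega)$. Extend all three periodically in $x$.

The new oracles and errors are bounded, the errors are still white, and the new means satisfy $\frac1d\sum_ig_i=\nabla F$ almost everywhere. We have $F\le f-f^*$ on $\R^n$, so projecting paths to $\mathbb T$ shows that $H(F)\le H(f)$. The periodic model is the recursion \eqref{alg} in $\R^{n\times d}$ with these data, started at time $\lceil K/2\rceil$ from any point with $\norm X_{\rm F}\le R$. Lemma \ref{lem:cons} applies to it. We use the scales
\[
T=T_K,\qquad r=\eta^{1/8},\qquad m=\lceil\eta^{-5/6}\rceil,\qquad \psi=\varphi_r*\varphi_r .
\]

There are two difficulties. The first is that the agents evaluate discontinuous maps at different points, so their mean direction need not be close to any subgradient of $F$. The next lemma shows that $m$ steps of compression noise remove this discrepancy on average. Conditioning on an earlier time is a familiar device for Euler schemes with irregular drift \cite{DG}.

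\begin{lem}\label{lem:avg}
Suppose Assumptions \ref{ass:basic} and \ref{ass:white} hold. In the periodic model, let $D_k=(\nabla F*\psi)(\bar x_k)-\frac1d\sum_ig_i(x_{i,k})$. Then, for $7K/8\le k\le K$,
\[
\norm{\E[D_k\mid\F_{k-m}]}\lesssim\eta^{1/24}+\Pp(\mathcal B\mid\F_{k-m}).
\]
\end{lem}

The second difficulty is that the mixing time $e^{H(f)/T}$ can be far larger than $\eta^{-1/24}$, so the errors cannot simply be added over one mixing time. We use weighted estimates whose constants are polynomial in $1/T$, however high the barriers are.

\begin{lem}\label{lem:weight}
Let $U$ be smooth on $\mathbb T$ with $0\le U\le\Lambda$ and $\norm{\nabla U}\le\Lambda$, and let $0<T\le\frac12$. The following hold with $C=C(n,\ell,\Lambda)$.
\begin{enumerate}
\item[(1)] For smooth $u$ on $\mathbb T$ and $0<\norm{x-y}\le T$,
\[
p(x)\norm{\nabla u(x)}+p(x)\frac{\norm{\nabla u(x)-\nabla u(y)}}{(\norm{x-y}/T)^{1/2}}\le CT^{-n}\norm{pLu}_\infty .
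\]
\item[(2)] If $\phi$ is smooth and $\norm{p\phi}_\infty+T\norm{pL\phi}_\infty\le1$, then for $t\ge0$,
\[
\norm{pLS_t\phi}_\infty\le\frac{CT^{-n-1}}{1+t},\qquad
\Big\lVert S_{t+1}\phi-\frac{\int p\phi}{\int p}\Big\rVert_\infty\le e^{C/T-\lambda_T(U)t}.
\]
\end{enumerate}
\end{lem}

Both lemmas are proved in the Appendix. We combine them with the backward-equation method of \cite{TT}. The resulting error is controlled by the same exponential moment that we want to bound, which lets us close the estimate.

\begin{prop}\label{prop:moment}
Suppose Assumptions \ref{ass:basic} and \ref{ass:white} hold and $(1-a)\tau>H(f)$. Then the periodic model satisfies $\E\,e^{F(\bar x_K)/T}\lesssim1$, uniformly over its starting point.
\end{prop}

\begin{proof}
Let $U=F*\varphi_r$ and $\phi=\exp((F*\varphi_T)/T)$. For large $K$ we have $r\le T$. Hence $1/p$, $\phi$ and $e^{F/T}$ agree up to bounded factors, and each changes by a bounded factor over distances $O(T)$. Direct differentiation gives $\norm{pL\phi}_\infty\le C/T$. Since $F$ is Lipschitz with minimum zero, $\int p\phi/\int p\le CT^{-n}$.

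A uniform perturbation of size $\epsilon$ of a potential changes $H$ by at most $4\epsilon$, and changes $\lambda_T$ by a factor of at most $e^{2\epsilon/T}$. Applying Lemma \ref{lem:known}(1) to fixed smooth approximations of $F$, we get
\begin{equation}\label{gap}
\lambda_T(U)\ge K^{-H(f)/\tau-o(1)}.
\end{equation}

Fix $0<\delta\le a/24$ with $H(f)/\tau+2\delta<1-a$. Put $J=\lceil K^{1-\delta}\rceil$, $Q=\lceil h/(\tau\delta)\rceil$ and $Z_k=\E[1/p(\bar x_k)]$. Then $1\le Z_k\le K^{h/\tau}$. We claim that
\begin{equation}\label{boot}
Z_l\lesssim1+K^{-\delta}\max_{l-J\le k<l}Z_k\qquad(K-QJ\le l\le K).
\end{equation}
Applying \eqref{boot} $Q$ times gives $Z_K\lesssim1$, so it suffices to prove the claim.

\emph{Step 1: test functions.} For $l-J\le k\le l$, let $t_k=\sum_{j=k}^{l-1}\eta_j$ and $w_k=(S_{t_k}\phi)*\varphi_r$. Fix $k<l$, and write $u=S_{t_{k+1}}\phi$, $w=w_{k+1}$ and $\alpha_k=1/(1+t_{k+1})$. Lemma \ref{lem:weight} and the identity $T\Delta u=Lu+\inner{\nabla U,\nabla u}$ give
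\begin{equation}\label{deriv}
\begin{gathered}
p\big(\norm{\nabla w}+|\Delta w|+r\norm{\nabla^2w}+r^2\norm{\nabla^3w}\big)\lesssim\alpha_k,\\
p(x)\norm{\nabla w(x)-\nabla w(y)}\lesssim\alpha_k\norm{x-y}^{1/2}\qquad(\norm{x-y}\le T).
\end{gathered}
\end{equation}
The second line also holds for $u$.

\emph{Step 2: the increment in time.} We have $w_k-w=\int_{t_{k+1}}^{t_k}(LS_t\phi)*\varphi_r\,dt$. For $t$ in this range, $v=S_t\phi-u$ satisfies $p|v|\lesssim\eta\alpha_k$. Integrating by parts and using $|\Delta U|\le C/r$, we obtain $p|(Lv)*\varphi_r|\lesssim r^{-2}\eta\alpha_k$. Next, the H\"older bound on $\nabla u$ gives
\[
(Lu)*\varphi_r=T\Delta w-\inner{\nabla F*\psi,\nabla w}+\tilde O(r^{1/2}\alpha_k/p).
\]
Both $r^{-2}\eta$ and $r^{1/2}$ are $O(K^{-\delta})$. Hence
\begin{equation}\label{time}
w_k=w+\eta_k\big(T\Delta w-\inner{\nabla F*\psi,\nabla w}\big)+\tilde O(\eta K^{-\delta}\alpha_k/p).
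\end{equation}

\emph{Step 3: the increment in space.} The step $\bar x_{k+1}-\bar x_k$ has size $O(\theta)$, and its conditional second moment is $2\eta_kT_kI_n+O(\eta^2)$. Taylor's formula and \eqref{deriv} yield
\[
\E[w(\bar x_{k+1})\mid\F_k]=w+\eta_k\Big(T_k\Delta w-\Big\langle\frac1d\sum_ig_i(x_{i,k}),\nabla w\Big\rangle\Big)+\tilde O\Big(\Big(\frac{\eta^2}r+\frac{\theta^3}{r^2}\Big)\frac{\alpha_k}p\Big),
\]
where $w$, its derivatives and $p$ are evaluated at $\bar x_k$. Since $|T_k-T|\le CK^{-\delta}$, subtracting \eqref{time} gives
\begin{equation}\label{onestep}
\E w_{k+1}(\bar x_{k+1})-\E w_k(\bar x_k)=\eta_k\E\inner{\nabla w(\bar x_k),D_k}+\tilde O(\eta K^{-\delta}\alpha_kZ_k).
\end{equation}

\emph{Step 4: the discrepancy.} Outside $\mathcal B$ we have $\norm{\bar x_k-\bar x_{k-m}}\lesssim\eta^{1/12}$. In particular, $Z_{k-m}\le CZ_k+K^{h/\tau}\Pp(\mathcal B)$. The vector $D_k$ is bounded, so \eqref{deriv} and Lemma \ref{lem:avg} give
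\begin{align*}
|\E\inner{\nabla w(\bar x_k),D_k}|
&\le C\,\E\norm{\nabla w(\bar x_k)-\nabla w(\bar x_{k-m})}+\E\big[\norm{\nabla w(\bar x_{k-m})}\,\norm{\E[D_k\mid\F_{k-m}]}\big]\\
&\lesssim\alpha_k\big(\eta^{1/24}Z_k+K^{h/\tau}\Pp(\mathcal B)\big)\lesssim K^{-\delta}\alpha_kZ_k .
\end{align*}

\emph{Step 5: summation.} Sum \eqref{onestep} over $l-J\le k<l$, noting that $\sum_k\eta_k\alpha_k\le C\log K$. At the upper end, $w_l=\phi*\varphi_r\ge c_1/p$. At the lower end, $t_{l-J}\asymp K^{1-a-\delta}$, so \eqref{gap} gives $\lambda_T(U)(t_{l-J}-1)\ge K^\delta$ for large $K$. Lemma \ref{lem:weight}(2) then shows that $w_{l-J}\lesssim1$. This proves \eqref{boot}.
\end{proof}

\begin{theo}[Global convergence]\label{thm:main}
Suppose Assumptions \ref{ass:basic} and \ref{ass:white} hold, and
\[
c>c^*:=\frac{2H(f)}{(1-a)\kappa\sigma^2}.
\]
Let $\tau$ be as in \eqref{temp}. Then, for every starting point, every agent $i$ and every $\epsilon>0$,
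\[
\Pp\big(f(x_{i,k})\ge f^*+\epsilon\big)\le k^{-\epsilon/\tau+o(1)} .
\]
Moreover, $\limsup_{k}f(x_{i,k})\le f^*+(1-a)\tau$ almost surely.
\end{theo}

\begin{proof}
The hypothesis says that $(1-a)\tau>H(f)$. Take $R$ from Lemma \ref{lem:bdd} with $N=\epsilon/\tau$, and choose $h$ so that $\B(0,R)\subset\mathcal O$. When $\norm{X_{\lceil K/2\rceil}}_{\rm F}\le R$, run the periodic model from this point with the same samples as \eqref{alg}. Outside an event of probability $O(K^{-N})$, the two runs coincide up to time $K$, stay in the ball of radius $R$, and satisfy \eqref{cons}. In that case $f(x_{i,K})-f^*\le F(\bar x_K)+T$. Proposition \ref{prop:moment} and Markov's inequality give the first claim.

For the second claim, fix $\epsilon'\in(0,a)$. In $[3K/4,K]$ choose $O(K^{1-a+\epsilon'})$ indices with gaps $O(K^{a-\epsilon'})$. The probability that $f(x_{i,k})\ge f^*+(1-a+2\epsilon')\tau$ at one of them is at most $K^{-\epsilon'+o(1)}$. By Lemmas \ref{lem:bdd} and \ref{lem:cons}, with probability $1-O(1/K)$ the value $f(x_{i,k})$ changes by $o(1)$ within every gap. Apply the Borel--Cantelli lemma along $K=\lceil(5/4)^j\rceil$, and let $\epsilon'\to0$.
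\end{proof}

The constant $c^*$ cannot be lowered for any problem whose set of global minimizers is connected.

\begin{theo}[Sharpness]\label{thm:sharp}
Suppose Assumptions \ref{ass:basic} and \ref{ass:white} hold and $\operatorname{argmin}f$ is connected. For all but countably many $c\in(0,c^*)$, there are $\epsilon>0$, a starting index and a starting point such that, with probability at least $\frac12$, $f(x_{i,k})\ge f^*+\epsilon$ for all $i$ and $k$.
\end{theo}

\begin{proof}
Call a connected component $\mathcal U$ of a set $\{f<h\}$ a \emph{well}, of depth $h-\min_{\mathcal U}f$. Two wells are nested or disjoint, and nested wells of equal depth coincide. Each well of depth $D$ contains a ball that is centered at a local minimizer and whose radius depends only on $f$ and $D$. So the number $\nu(D)$ of wells of depth $D$ is finite. Every well of depth at least $D$ contains one of depth $D$, so $\nu$ is nonincreasing. Thus, for all but countably many $c<c^*$, the function $\nu$ is constant on an interval $[D^-,D^+]$ with $0<D^-<(1-a)\tau<D^+<H(f)$.

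Fix a global minimizer $x^*$ and a point $x'$ with $\el(x',x^*)>f(x')+D^+$. The component of $\{f<f(x')+D^+\}$ containing $x'$ misses $x^*$. It contains a well $\mathcal U$ of depth $D^+$, with level $h$ and minimizer $y$, say. Since $\operatorname{argmin}f$ is connected, $\epsilon:=f(y)-f^*>0$.

Because $\nu(D^-)=\nu(D^+)$, the well $\mathcal U$ contains exactly one well of depth $D^-$, and that well contains $y$. Consequently, every $x\in\mathcal U$ is joined to $y$ by a path in $\mathcal U$ on which $f<f(x)+D^-$. This is clear if $f(x)+D^-\ge h$. Otherwise, the component of $\{f<f(x)+D^-\}$ containing $x$ lies in $\mathcal U$ and has depth at least $D^-$, so it contains $y$.

Now keep the problem unchanged on $\mathcal U$. Outside $\mathcal U$, replace $f$ by $h+\mathrm{dist}(x,\mathcal U)^2$ and each oracle by $2(x-\Pi(x))$. Here $\Pi$ is a Borel selection of nearest points in $\overline{\mathcal U}$, chosen definable in case (a). The new problem satisfies both assumptions, has global minimizer $y$, and has critical depth at most $D^-$. By the last claim of Theorem \ref{thm:main}, its iterates almost surely stay in $\mathcal U$ from some time on. By the Markov property, there are an index and a state from which they stay in $\mathcal U$ forever with probability at least $\frac12$. On that event they coincide with the iterates of the original problem started there.
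\end{proof}

\section{Characterizing and Designing Compression Operators with Global Guarantees}\label{sec:char}

In this section, $\Cc$ is any operator that satisfies Assumption \ref{ass:basic}(2). The matrix $W$ and the constants $a$ and $\eta_0$ are fixed.

\begin{defin}
The operator $\Cc$ \emph{anneals} if, for every problem that satisfies Assumption \ref{ass:basic}(1) with semialgebraic $f,g_1,\dots,g_d$, and for all sufficiently large $c$, we have $f(x_{i,k})\to f^*$ in probability for every agent and every start.
\end{defin}

\subsection{Necessity of whiteness}

We place two wells on a short curve, in such a way that the noise is stronger on the slope of the deeper well. The mechanism is Landauer's ``blowtorch'' effect \cite{Landauer}. Bending the curve lets us exploit anisotropy as well as dependence on the position.

\begin{theo}\label{thm:fail}
Suppose $\Gamma$ is continuous and not identically zero, and $\Cc$ is not white. Then there are a $C^3$ semialgebraic function $f$ with a unique global minimizer, and constants $c_0,\epsilon>0$, with the following properties. The exact oracles $G_i=\nabla f$ satisfy Assumption \ref{ass:basic}(1). For every $c>c_0$, every start and every agent $i$,
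\[
\lim_{k\to\infty}\Pp\big(f(x_{i,k})\le f^*+\epsilon\big)=0 .
\]
\end{theo}

\begin{proof}
\emph{Step 1: a curve along which the noise level varies.} Consider curves $\gamma(s)=x_0+sv+s^2v'$ with $\norm v=1$ and $v'\perp v$, and set
\[
\varsigma(s)=\inner{\Gamma(\gamma(s))\gamma'(s),\gamma'(s)}/\norm{\gamma'(s)}^2 .
\]
Suppose $\varsigma$ were constant along every such curve. Replace $v'$ by $jv'$, take $s=1/(2j)$, and let $j\to\infty$. Then the Rayleigh quotients of $\Gamma(x_0)$ at $v$ and at $v+v'$ agree, so $\Gamma(x_0)$ is a multiple of $I_n$. Taking $v'=0$ shows that this multiple does not depend on $x_0$. This contradicts the hypotheses.

Fix a curve on which $\varsigma$ is not constant. There is $s_0$ such that $\varsigma(s_0)>0$ and $\varsigma$ is constant on no neighborhood of $s_0$. Otherwise each positive level set of $\varsigma$ would be open and closed. Put $z=\gamma(s_0)$.

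Choose $\rho>0$ so small that the following hold. On $\B(z,3\rho)$, the nearest point $\gamma(s(x))$ of the curve is unique, the function $s(x)$ is smooth, and $\nabla s(x)$ is a positive multiple of $\gamma'(s(x))$. On the interval $I=s(\B(z,3\rho))$, we have $\varsigma>0$, and $\inner{\gamma(t)-z,\gamma'(t)}$ has the sign of $t-s_0$. The curve then meets $\B(z,\rho)$ in an arc $\mathcal A=\gamma([s_-,s_+])$.

\emph{Step 2: a confining function.} Take $C^3$ semialgebraic functions $\chi$ and $\vartheta$ as follows. The cutoff $\chi:\R^n\to[0,1]$ equals $1$ on $\B(z,2\rho)$ and is supported in the interior of $\B(z,3\rho)$. The function $\vartheta$ vanishes on $[0,\rho]$, has positive derivative on $(\rho,\infty)$, and equals $t^2$ for large $t$. Define
\[
q(x)=\chi(x)\norm{x-\gamma(s(x))}^2+\Lambda_0\vartheta(\norm{x-z}),
\]
with $\Lambda_0$ so large that $\nabla q\ne0$ for $\norm{x-z}\ge2\rho$. The zero set of $q$ is $\mathcal A$.

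On $\B(z,2\rho)$ we have $\nabla q=2(x-\gamma(s))+t(x)(x-z)$, where $t(x)\ge0$ vanishes exactly on $\B(z,\rho)$. Hence $\inner{\nabla q,\gamma'(s)}=t(x)\inner{\gamma(s)-z,\gamma'(s)}$. This has two consequences. First, on $\B(z,2\rho)$,
\begin{equation}\label{sign}
\inner{\nabla q,\nabla s}\le0\quad\text{if } s(x)\le s_0\ \text{ or }\ \norm{x-z}\le\rho .
\end{equation}
Second, $\nabla q\ne0$ outside $\mathcal A$. Indeed, a critical point with $t(x)=0$ lies on $\mathcal A$. A critical point with $t(x)>0$ would have $\gamma(s)=z$ and then $x=z$, which is impossible.

\emph{Step 3: the objective.} After reversing the parameter if necessary, pick $s_-<s_1<s_2<s_+$ with $\varsigma(s_1)>\varsigma(s_2)$. Let $\Phi\ge0$ be a $C^3$ piecewise polynomial of the following shape. It decreases to its only zero $s_B$, which lies just left of $s_1$. It rises to $1$ on a short interval around $s_1$ and stays there. It then falls to a small positive value on a short interval around $s_2$, ending at $s_A<s_+$, and is constant afterwards. For a constant $\Lambda>0$ chosen below, set
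\[
f(x)=\chi(x)\Phi(s(x))+\Lambda q(x).
\]
Its unique global minimizer is $x^*=\gamma(s_B)$. For large $x$ we have $\nabla f(x)=2\Lambda\Lambda_0(x-z)$, so Assumption \ref{ass:basic}(1) holds.

Let $\Psi_0(s)=\int_{s_B}^s\Phi'/\varsigma$ on $I$. The value $\Psi_0(s_A)$ can be made as close as we wish to $1/\varsigma(s_1)-1/\varsigma(s_2)<0$. Thus we may assume that $\Psi_0$ decreases to $0$, rises to a height $h$ at some $s^*\in(s_B,s_A)$, and then falls to a value $-2b<0$. Choose a smooth $\Psi$ with $\Psi'>\Phi'/\varsigma$ and $|\Psi-\Psi_0-b|<b/5$ on $I$. With $D=h+b/2$, we have
\begin{equation}\label{Psi}
\Psi(t)-\Psi(s)\le D-\tfrac b{10}\ \ (t\ge s),\qquad \Psi(s^*)>D,\qquad \Psi(s)<0\ \ (s\ge s_A).
\end{equation}
Let $\Psi^*=\max_I\Psi$, so that $\Psi^*>D>0$.

\emph{Step 4: a Lyapunov function that is large at $x^*$.} Let $\beta$ be smooth and nonincreasing, equal to $1$ up to $s_A$ and to $0$ from $(s_A+s_+)/2$ on. Put $V=\log(1+q)$. On $\mathcal A$, the quantity $\Psi'\inner{\Gamma\nabla s,\nabla s}-\Phi'\norm{\nabla s}^2$ equals $(\Psi'\varsigma-\Phi')\norm{\nabla s}^2>0$. Choose $\nu>0$ so small that the tube $\{V\le3\nu\}$ has three properties:
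\begin{itemize}
\item it lies in the interior of $\B(z,2\rho)$;
\item the above quantity is bounded below on it by a positive constant;
\item its points with $s_0\le s(x)\le(s_A+s_+)/2$ lie in $\B(z,\rho)$.
\end{itemize}
Choose $\lambda>\Psi^*/\nu$. For $T>0$, define the nonnegative functions
\[
u(x)=\chi(x)\int_{s(x)}^{s_+}\beta(t)e^{\Psi(t)/T}dt,\qquad \Upsilon=e^{\lambda(V-2\nu)/T},\qquad w=u+\Upsilon .
\]
Let $\mathcal L=T\,\mathrm{tr}(\Gamma'\nabla^2)-\inner{\nabla f,\nabla}$, where $\Gamma'=\Gamma(x)+o(1)$ as $T\to0$. The estimates below hold for small $T$, uniformly on any fixed ball.

On the tube,
\begin{align*}
\mathcal Lu={}&-\beta e^{\Psi/T}\big[\Psi'\inner{\Gamma\nabla s,\nabla s}-\Phi'\norm{\nabla s}^2-\Lambda\inner{\nabla q,\nabla s}+o(1)\big]\\
&-T\beta'e^{\Psi/T}\inner{\Gamma'\nabla s,\nabla s}.
\end{align*}
By \eqref{sign}, the bracket is at least $c_1$ where $\beta>0$. By \eqref{Psi}, the last term is $o(1)$, and $u\le C\beta e^{(\Psi+D-b/10)/T}$. Therefore
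\begin{equation}\label{Lu}
\mathcal Lu\le-e^{-D/T}u+1\qquad\text{on }\{V\le3\nu\}.
\end{equation}

Next, $\norm\Gamma\le C(1+q)$, and $Y=\norm{\nabla q}^2/(1+q)$ is bounded below by a positive constant on $\{V\ge\nu\}$. We have
\[
\mathcal L\Upsilon=\frac\lambda T\Upsilon\big[\lambda\inner{\Gamma\nabla V,\nabla V}-\inner{\nabla f,\nabla V}+o(1)\big]
\le\frac\lambda T\Upsilon\big[(C\lambda-\Lambda)Y+C+o(1)\big],
\]
where $C$ depends neither on $\Lambda$ nor on the ball. We now fix $\Lambda$ so large that $\mathcal L\Upsilon\le-2\Upsilon$ on $\{V\ge\nu\}$.

On $\{V\le\nu\}$, both $\Upsilon$ and $\mathcal L\Upsilon$ are $o(1)$. On $\{V>3\nu\}$, the choice of $\lambda$ gives $u+|\mathcal Lu|\le Ce^{\Psi^*/T}=o(\Upsilon)$. Together with \eqref{Lu}, these bounds show that on the whole ball
\begin{equation}\label{Lw}
\mathcal Lw\le-e^{-D/T}u-\Upsilon+2 .
\end{equation}

\emph{Step 5: the iterates.} Define $c_0$ by $2\Psi^*/(\kappa c_0)=\min\{a/4,1-a\}$. Fix $c>c_0$ and set $T=\kappa c/(2\log K)$. Take $R$ from Lemma \ref{lem:bdd} with $N=1$. Let $\mathcal G_k\in\F_k$ be the event that $\norm{X_j}_{\rm F}\le R$ and the first bound in \eqref{cons} hold at all indices $3K/4\le j\le k$. These events decrease in $k$, and $\Pp(\mathcal G_K)\to1$.

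Work on $\mathcal G_k$. By the continuity of $\Gamma$, the conditional covariance of $\theta_k\bar E_{k+1}$ is $2\eta_kT\Gamma'$ with $\Gamma'=\Gamma(\bar x_k)+o(1)$. The mean gradient is $\nabla f(\bar x_k)+\tilde O(\eta^{1/4})$. Within one step of $\bar x_k$, the derivatives of $w$ up to order three are $\tilde O(\Upsilon(\bar x_k)+e^{\Psi^*/T})$. Also, $\eta^{1/4}e^{\Psi^*/T}$ decays as a power of $K$, since $c>c_0$. Taylor's formula and \eqref{Lw} give
\begin{align*}
\E[w(\bar x_{k+1})\mid\F_k]-w(\bar x_k)&=\eta_k\big[\mathcal Lw+\tilde O(\eta^{1/4})(\Upsilon+e^{\Psi^*/T})\big](\bar x_k)\\
&\le\eta_k\big[-e^{-D/T}w(\bar x_k)+3\big].
\end{align*}
Since $w\ge0$, the numbers $y_k=\E[w(\bar x_k);\mathcal G_k]$ satisfy $y_{k+1}\le(1-\eta_ke^{-D/T})y_k+3\eta_k$. The first of them is at most $K^C$, and $e^{-D/T}\sum_{3K/4\le k<K}\eta_k$ grows as a power of $K$. Hence $y_K\le4e^{D/T}$ for large $K$.

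Finally, $s(x)<s^*$ on a fixed neighborhood of $x^*$. There \eqref{Psi} gives $w\ge e^{(D+c_1)/T}$. By Markov's inequality, the probability that $\bar x_K$ lies in this neighborhood tends to zero. The neighborhood contains $\{f\le f^*+2\epsilon\}$ for some $\epsilon>0$ that does not depend on $c$. The consensus bound \eqref{cons} transfers the conclusion to each agent.
\end{proof}

\begin{coro}[Characterization]\label{cor:iff}
An operator with continuous error covariance anneals if and only if it is white.
\end{coro}

\begin{proof}
Theorems \ref{thm:main} and \ref{thm:fail} cover every case except $\Gamma\equiv0$. In that case, take $G_i=\nabla f$ for a smooth $f$ with a nonglobal local minimizer. Agents that start at this point never move.
\end{proof}

\begin{examples}[Operators that do not anneal]
Let $\varpi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. This function is continuous. Theorem \ref{thm:fail} applies to each of the following operators.
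\begin{enumerate}
\item[(1)] Stochastic rounding to $\varrho\mathbb Z^n$, for which $\Gamma(x)=\varrho^2\,\mathrm{Diag}(\varpi(x_j/\varrho))$.
\item[(2)] The QSGD quantizer $Q_s$ \cite{QSGD} used in \cite{ZXL}, with $n\ge2$. Here $\Gamma(0)=0$, and otherwise $\Gamma(x)=s^{-2}\norm x^2\,\mathrm{Diag}(\varpi(s|x_j|/\norm x))$.
\item[(3)] Unbiased Random-$k$ sparsification with $k<n$, for which $\Gamma$ is a nonzero homogeneous quadratic map.
\end{enumerate}
\end{examples}

\subsection{The smallest alphabet}

If a receiver decodes without memory or shared randomness, then each output of $\Cc$ needs its own message. On a ball, unbiasedness requires at least $n+1$ outputs, because their convex hull must contain the ball. The vertices of a large simplex attain this number \cite{vqSGD}. We now find the corresponding number for annealing.

\begin{theo}\label{thm:alphabet}
Let $\B\subset\R^n$ be a ball, and let $N=(n+1)(n+2)/2$.
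\begin{enumerate}
\item[(1)] Suppose $\Cc$ has continuous error covariance and anneals. If $\Cc(x,\omega)\in\mathcal S$ almost surely for every $x\in\B$, then no nonzero polynomial of degree at most two vanishes on $\mathcal S$. In particular, $|\mathcal S|\ge N$.
\item[(2)] There is a white operator with bounded error that has exactly $N$ outputs on $\B$. In particular, it anneals.
\end{enumerate}
\end{theo}

\begin{proof}
(1) The operator is white by Corollary \ref{cor:iff}. So $\E P(\Cc(x,\omega))=P(x)+\frac{\sigma^2}2\Delta P$ for every polynomial $P$ of degree at most two. If $P$ vanishes on $\mathcal S$, then $P$ is constant on $\B$. Hence $\Delta P=0$, and so $P=0$. These polynomials form a space of dimension $N$, which gives $|\mathcal S|\ge N$.

(2) The $N$ points of $\{y\in\mathbb Z_{\ge0}^n:\sum_jy_j\le2\}$ admit unique interpolation by polynomials of degree at most two. Apply an invertible affine map so that the images $y^1,\dots,y^N$ have mean zero and covariance $I_n$ under uniform weights. Let $P_1,\dots,P_N$ be their Lagrange polynomials, and set $\pi_j(y)=P_j(y)+\frac12\Delta P_j$. Then
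\begin{equation}\label{cub}
\sum_{j=1}^N\pi_j(y)P(y^j)=P(y)+\tfrac12\Delta P\qquad(\deg P\le2).
\end{equation}
The normalization gives $\pi_j(0)=\frac1N\sum_lP_j(y^l)=\frac1N$. So all $\pi_j$ are positive on some cube $[-\epsilon,\epsilon]^n$. By \eqref{cub}, for $y$ in this cube they form a probability distribution on the $y^j$ with mean $y$ and covariance $I_n$.

Take $\sigma$ large, and tile $\R^n$ by half-open cubes of side $2\epsilon\sigma$, one of which contains $\B$. For $x$ in the cube with center $z$, output $z+\sigma y^j$ with probability $\pi_j((x-z)/\sigma)$. This operator is unbiased, its error is bounded, and $\Gamma\equiv\sigma^2I_n$.
\end{proof}

\begin{rmk}
Part (1) also excludes some very large alphabets. A quantizer with two fixed levels $u,u'$ per coordinate has $2^n$ outputs, and all of them satisfy $(y_1-u)(y_1-u')=0$. Codebooks contained in a sphere are excluded for the same reason.

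The operator in part (2) must also transmit the center $z$ when its input leaves the cube containing $\B$. This can be arranged to happen only finitely often. Given a definable problem, fix $\tau>H(f)/(1-a)$ and take $\B\supset\{f\le f^*+(1-a)\tau+1\}$. Construct the operator and set $c=2\tau/(\kappa\sigma^2)$. By Theorem \ref{thm:main}, the agents converge globally in probability, and almost surely all but finitely many of their messages come from the $N$ symbols.
\end{rmk}

\section{Concluding Remarks}\label{sec:end}

When $\theta_k^2\log k/\eta_k\to0$, the guarantee of \cite{ZXL} is the same for all the unbiased operators considered there. When the ratio is a large constant, the error covariance decides the outcome. White operators lead the network to global minimizers, while the standard operators can lead it away from them. Replacing two-point by three-point rounding is enough to obtain the global guarantee, at no cost in worst-case variance.

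Our results are asymptotic, and we report no experiments. The constants depend on the dimension, and the smallest alphabet comes with a large variance. Theorem \ref{thm:sharp} leaves open the value $c=c^*$ and countably many smaller values. The linear growth condition excludes general deep networks. It would be useful to remove that condition, to drop the continuity of $\Gamma$ in Theorem \ref{thm:fail}, and to treat the momentum methods of \cite{ZXL}, in which two variables are compressed.

\begin{thebibliography}{99}\small
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.
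\bibitem{BW} Y. Bo and Y. Wang. Quantization avoids saddle points in distributed optimization. \emph{Proc. Natl. Acad. Sci. USA}, 121, 2024.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.
\bibitem{DG} K. Dareiotis and M. Gerencs\'er. On the regularisation of the noise for the Euler--Maruyama scheme with irregular drift. \emph{Electron. J. Probab.}, 25, 2020.
\bibitem{Doan} T. T. Doan, S. T. Maguluri, and J. Romberg. Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach. \emph{IEEE Trans. Automat. Control}, 66, 2021.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
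\bibitem{vqSGD} V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. \emph{AISTATS}, 2021.
\bibitem{GM} S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.}, 29, 1991.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GS} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{Hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13, 1988.
\bibitem{Hegazy} M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. Compression with exact error distribution for federated learning. \emph{AISTATS}, 2024.
\bibitem{HKS} R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83, 1989.
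\bibitem{Landauer} R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. \emph{Phys. Rev. A}, 12, 1975.
\bibitem{MC} J. L. Maryak and D. C. Chin. Global random optimization by simultaneous perturbation stochastic approximation. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{QDGD} A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani. An exact quantized decentralized gradient descent algorithm. \emph{IEEE Trans. Signal Process.}, 67, 2019.
\bibitem{SS} E. Sahinoglu and S. Shahrampour. Online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. arXiv:2406.01484, 2024.
\bibitem{Stein} E. M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{SKPM} B. Swenson, S. Kar, H. V. Poor, and J. M. F. Moura. Annealing for distributed global optimization. arXiv:1903.07258, 2019.
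\bibitem{TT} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8, 1990.
\bibitem{TZ} W. Tang and X. Y. Zhou. Simulated annealing from continuum to discretization: A convergence analysis via the Eyring--Kramers law. arXiv:2102.02339, 2021.
\bibitem{Wan} Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.
\bibitem{WZ} Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.
\bibitem{ZXL} S. Zhang, N. Xiao, and X. Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:avg}}

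\begin{proof}
We have $D_k=\frac1d\sum_i[(g_i*\psi)(\bar x_k)-g_i(x_{i,k})]$. So it suffices to treat $(g*\psi)(\bar x_k)-g(x_{i,k})$, where $g$ is one coordinate of the bounded periodic map $g_i$.

\emph{Case (a): definable oracles.} Let $o_\rho(x)$ be the oscillation of $g$ on $x+[-\rho,\rho]^n$, and let $\xi$ be a standard Gaussian vector. We first show that
\begin{equation}\label{osc}
\E\,o_\rho(z+s\xi)\le C\rho/s\qquad(z\in\R^n,\ 0<\rho,s\le1).
\end{equation}
Put $g^{(0)}=g$ and $g^{(j)}(x)=\sup_{|t|\le\rho}g^{(j-1)}(x+t\mathbf e_j)$. These functions are periodic and uniformly bounded. On any bounded cube they are definable jointly in $(x,\rho)$. By Proposition \ref{prop:bv}, their variation over one period of any axis-parallel line is at most $C$.

The difference $g^{(j)}(x)-g^{(j-1)}(x)$ is at most the variation of $g^{(j-1)}$ on the segment $x+[-\rho,\rho]\mathbf e_j$. Its integral over one period in the variable $x_j$ is therefore at most $C\rho$. The law of $z_j+s\xi_j$ modulo $\ell$ has density at most $C/s$. Summing over $j$ gives $\E(g^{(n)}-g)(z+s\xi)\le C\rho/s$. The same argument for $-g$ proves \eqref{osc}.

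Now let $\chi=o_{3r}*\varphi_r$. Then $\chi\ge o_{2r}$ and $\norm{\nabla^j\chi}\le Cr^{-j}$. Outside $\mathcal B$ we have $\norm{x_{i,k}-\bar x_k}\le r$, and hence $|(g*\psi)(\bar x_k)-g(x_{i,k})|\le\chi(\bar x_k)$. By \eqref{avg},
\[
\bar x_k=\bar x_{k-m}+\sum_{j=k-m}^{k-1}\theta_j\bar E_{j+1}+O(m\eta).
\]
The summands are martingale differences of size $O(\theta)$, with deterministic conditional covariances $\kappa\sigma^2\theta_j^2I_n$. Following Lindeberg, replace them one at a time, starting from the last, by independent Gaussian vectors with the same covariances. By Taylor's formula, each replacement changes the conditional expectation of $\chi$ by $O(\theta^3/r^3)$. With $s^2=\kappa\sigma^2\sum_j\theta_j^2\asymp\eta^{1/6}/\log K$, estimate \eqref{osc} gives
\[
\E[\chi(\bar x_k)\mid\F_{k-m}]\le C\Big(\frac rs+\frac{m\eta}r+\frac{m\theta^3}{r^3}\Big)\lesssim\eta^{1/24}+\eta^{1/24}+\eta^{7/24}.
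\]
The event $\mathcal B$ contributes at most $C\,\Pp(\mathcal B\mid\F_{k-m})$.

\emph{Case (b): subtractive dithering.} For $k-m\le j\le k$, define
\[
v_j=W_j\cdots W_{k-1}\mathbf e_i,\qquad N_j=\sum_{l=j}^{k-1}\theta_lE_{l+1}Av_{l+1},\qquad Y_j=X_jv_j+N_j .
\]
Then $Y_k=x_{i,k}$ and $Y_{j+1}=Y_j-\eta_jG_jv_{j+1}$. The entries of $E_{j+1},\dots,E_k$ are i.i.d.\ uniform variables, independent of $(\F_j,G_j)$. Each $v_l$ is a probability vector, so $\sqrt d\,\norm{Av_l}\ge\one^\top Av_l\ge\min_{i'}(1-W_{i'i'})>0$.

It follows that, for $j<k$, the coordinates of $N_j$ are independent and log-concave, with variance at least $c_1\theta^2(k-j)$. A log-concave density on $\R$ is unimodal and is bounded by the reciprocal of its standard deviation. Thus the total variation distance between the laws of $N_j$ and $N_j+y$ is at most $C\norm y/(\theta\sqrt{k-j})$.

Put $g^\circ=g-g*\psi$. Conditioning on $(\F_j,G_j)$, we obtain
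\[
\big|\E[g^\circ(Y_{j+1})-g^\circ(Y_j)\mid\F_j]\big|\le\frac{C\eta}{\theta\sqrt{k-j}},\qquad
\big|\E[g^\circ(Y_{k-m})\mid\F_{k-m}]\big|\le\frac{Cr}{\theta\sqrt m}.
\]
Summing over $j$ gives
\[
\big|\E[g^\circ(x_{i,k})\mid\F_{k-m}]\big|\le C\Big(\frac{\eta\sqrt m}\theta+\frac r{\theta\sqrt m}\Big)\lesssim\eta^{1/24}.
\]
Finally, $g*\psi$ is $(C/r)$-Lipschitz. So outside $\mathcal B$ we have $|(g*\psi)(\bar x_k)-(g*\psi)(x_{i,k})|\lesssim\eta^{1/8}$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weight}}

\begin{proof}
(1) Let $N=\norm{pLu}_\infty$ and $I=\max_x p(x)\norm{\nabla u(x)}$. On $\B(x,2T)$, the ratio $p/p(x)$ lies between $e^{-2\Lambda}$ and $e^{2\Lambda}$. On this ball we therefore have $\operatorname{osc}u\le CTI/p(x)$ and $T|\Delta u|\le C(N+I)/p(x)$. Lemma \ref{lem:known}(3) gives
\begin{equation}\label{hold}
p(x)\norm{\nabla u(x)-\nabla u(y)}\le C(\norm{x-y}/T)^{1/2}(N+I)\qquad(\norm{x-y}\le T).
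\end{equation}
It remains to show that $I\le CT^{-n}N$, and we may assume $I>N$.

Let $x_0$ attain the maximum $I$. By \eqref{hold}, $\norm{\nabla u}\ge I/(2p(x_0))$ on a ball $\B=\B(x_0,c_1T)$. Truncate $u$ at its extreme values on this ball by setting
\[
v=\min\{\max\{u,\min\nolimits_\B u\},\max\nolimits_\B u\}-\min\nolimits_\B u .
\]
Then $0\le v\le CTI/p(x_0)$ on the whole torus. Moreover, $\inner{\nabla u,\nabla v}\ge0$ almost everywhere, and $\nabla v=\nabla u$ inside $\B$. Integration by parts yields
\[
c_1T^{n+1}\frac{I^2}{p(x_0)}\le T\int_{\mathbb T}p\inner{\nabla u,\nabla v}=-\int_{\mathbb T}v\,pLu\le\frac{CTI}{p(x_0)}\,N\ell^n .
\]
The factor $p(x_0)$ cancels, and $I\le CT^{-n}N$ follows.

(2) Let $q_t(x,y)$ be the transition density of $S_t$. Rescaling space and time by $1/T$ turns $L$ into $\Delta$ plus a drift bounded by $\Lambda$. After periodization, Lemma \ref{lem:known}(2) gives $\int q_t(y,x)\,dy\le C$ for $t\le T$, and $q_T\le CT^{-n}$. By the semigroup property, $q_t\le CT^{-n}$ for all $t\ge T$. Reversibility gives $(pS_tv)(x)=\int(pv)(y)q_t(y,x)\,dy$. Hence
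\begin{equation}\label{ultra}
\norm{pS_tv}_\infty\le CT^{-n}\norm{pv}_\infty\quad(t\ge0),\qquad \norm{pS_1v}_\infty\le CT^{-n}\norm{pv}_{L^1}.
\end{equation}
The first bound with $v=L\phi$ proves the estimate on $pLS_t\phi$ for $t\le2$.

For larger $t$ we use complex interpolation, as in \cite{Stein}. Fix a measurable $\chi$ with $|\chi|\le1$, and let $\Theta(z)=\int p\chi S_z\phi$. By the spectral theorem, $\Theta$ is holomorphic on $\operatorname{Re}z>0$ and continuous up to the boundary. There it satisfies $|\Theta|\le\norm\chi_{L^2(p)}\norm\phi_{L^2(p)}\le Ce^{\Lambda/T}$. On the positive real axis, $|\Theta|\le\norm{p\phi}_{L^1}\le C$.

The three lines theorem in the variable $\log z$ gives $|\Theta(z)|\le Ce^{\Lambda|\arg z|/T}$. So $|\Theta|\le C$ on the disc with center $t$ and radius $t\sin T$, and Cauchy's estimate gives $|\Theta'(t)|\le C/(Tt)$. Since $\chi$ is arbitrary, $\norm{pLS_t\phi}_{L^1}\le C/(Tt)$. For $t\ge2$, apply the second bound in \eqref{ultra} to $v=LS_{t-1}\phi$.

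For the last claim, take $v=S_t\phi-\int p\phi/\int p$. The spectral gap gives $\norm{pv}_{L^1}\le C\norm v_{L^2(p)}\le Ce^{\Lambda/T-\lambda_T(U)t}$. Apply the second bound in \eqref{ultra}, and use $p\ge e^{-\Lambda/T}$.
\end{proof}

\end{document}
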